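# A divergent optimality gap at a unique minimizer in moment-sum-of-squares topology optimization of frames under self-weight

Claude

*Autonomous unpublished manuscript*

**Abstract** The moment-sum-of-squares hierarchy bounds the minimum compliance of a frame from below, and the design given by its first-order moments bounds it from above. Tyburec, Zeman, Kružík and Henrion stated that the gap between these bounds tends to zero whenever the minimizer is unique, and suggested that it may close in finitely many steps. We show that both statements fail under self-weight. We construct a frame with four designable elements, three fixed springs, one tuned load case and a large volume bound. Its minimizer is unique, and the error of the lower bound has exact order $r^{-4}$ in the relaxation degree $r$. Yet, for all large $r$, every optimal solution of the relaxation retains a thin element that sags under its own weight. When the moment of inertia is cubic in the area, the upper bounds diverge at least as fast as $r^4$. When it is quadratic, the gap stays bounded away from zero. We then give a correction of the first-order moments that restores a vanishing gap whenever the optimal designs form a convex set. On the constructed frame, it attains the best possible order $r^{-4}$.

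**Keywords** discrete topology optimization, frame structures, self-weight, semidefinite programming, polynomial optimization, optimality gap

## 1 Introduction

Discrete topology optimization selects a structure from a finite set of candidate elements, the ground structure of Dorn et al. (1964). For trusses, the stiffness is linear in the cross-section areas and compliance minimization is convex. Bending stiffness is nonlinear in the areas, so frames lose this property.

Tyburec et al. (2020) solved the frame problem globally by the moment-sum-of-squares hierarchy (Lasserre, 2001; Henrion and Lasserre, 2006). Their setting includes self-weight and design-independent stiffness. Each relaxation supplies a lower bound, and the compliance of its first-order moments supplies an upper bound. Their Theorem 4 states that the difference vanishes in the limit if the minimizer is unique, and their Remark 2 raises the possibility of finite termination. (We use the numbering of the September 2020 preprint.) The approach was later extended to weight minimization under fixed loads (Tyburec et al., 2022) and combined with term sparsity (Handa et al., 2025).

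The lower bounds are now well understood. Huang and Nie (2024) proved finite convergence for polynomial matrix inequalities under regularity conditions. For scalar constraints, Stengle (1996) and Baldi and Slot (2024) gave slowly converging examples. Sharp worst-case rates were obtained by Zhao and Gan (2026) and announced by Blomenhofer et al. (2026). The latter include the rate $r^{-4}$ on a square, conjectured by Baldi and Kočvara (2026). It is also known that the first-order moments converge to a unique minimizer (Schweighofer, 2005). None of these results controls the compliance of those moments.

### 1.1 Motivation

Consider a horizontal beam of unit length and Young modulus, clamped at one end and pinned at the other. Let it have area $t$, moment of inertia $t^3/64$, and weight $2t$. Modeled by one finite element, it has compliance $4/(9t)$ for $t>0$, and compliance zero for $t=0$. This is the frame analogue of the parasitic effect of low densities described by Bruyneel and Duysinx (2005). Convergence of designs therefore need not imply convergence of compliances, and this implication is the missing step in the proof of the zero-gap theorem.

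The discontinuity alone does not refute the theorem. The relaxations also penalize a sagging element, and their optimal solutions might assign it an area of exactly zero. A counterexample has to force these solutions to keep an element that the true optimum discards.

### 1.2 Aims and novelty

We construct such an example for both the quadratic and the cubic section law (Theorem 2). It has fixed springs, tuned loads and a large volume bound $V$. The proof compares two estimates of the error of the lower bound, both valid for large $r$.

- If an optimal solution omits the sagging element, the error is at most a constant times $r^{-4}$.
- The error is always at least a constant times $(\log V)^4r^{-4}$. The logarithm comes from heavy designs far from the optimum, which are feasible only when that element is present.

Neither constant depends on $V$. Hence, for large $V$, the element cannot be omitted.

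The exponent four and the underlying obstruction at a corner of the feasible set are known from the works above. Extrapolating a multiplier to an infeasible point follows Stengle (1996) and Baldi and Slot (2024). Our passage from a local to a global certificate adapts ideas of Scheiderer (2005) and Marshall (2006). The new ingredient is the effect of distant designs on the error constant, and its use to constrain every optimal solution.

Section 2 recalls the hierarchy. Sections 3.1–3.4 develop the counterexample, and Section 3.5 repairs the upper bounds for problems with a convex set of minimizers. Section 4 applies the results to three situations.

## 2 Moment-sum-of-squares hierarchy

We consider one load case and $n_\mathrm e$ elements with lengths $\boldsymbol\ell>\mathbf 0$. The areas belong to $\mathcal A=\{\mathbf a\ge\mathbf 0:\boldsymbol\ell^\mathrm T\mathbf a\le V\}$. The load $\mathbf f(\mathbf a)$ is affine, and

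$$\mathbf K(\mathbf a)=\mathbf K_0+\sum_{i=1}^{n_\mathrm e}\sum_{j=1}^3\mathbf K_i^{(j)}a_i^j$$

has positive semidefinite coefficients and is positive definite for $\mathbf a>\mathbf 0$. The compliance is

$$\mathcal C(\mathbf a)=\sup_{\mathbf v}\left[2\mathbf f(\mathbf a)^\mathrm T\mathbf v-\mathbf v^\mathrm T\mathbf K(\mathbf a)\mathbf v\right].\tag{1}$$

It equals $\mathbf f^\mathrm T\mathbf K^\dagger\mathbf f$ if $\mathbf f\in\operatorname{Im}\mathbf K$, and $+\infty$ otherwise. Let $c^*$ be its minimum over $\mathcal A$, and $\mathcal A^*$ the set of minimizers. Let $\overline c$ be the compliance of the uniform design $\mathbf a^\mathrm u=V\mathbf 1/\sum_i\ell_i$.

Formulation (25) of Tyburec et al. (2020) minimizes $c$ subject to

$$\begin{pmatrix}c&-\mathbf f(\mathbf a)^\mathrm T\\-\mathbf f(\mathbf a)&\mathbf K(\mathbf a)\end{pmatrix}\succeq0,\qquad V-\boldsymbol\ell^\mathrm T\mathbf a\ge0,\qquad\overline c-c\ge0,\qquad1-\xi^{2\nu}\ge0.\tag{2}$$

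Here $\xi$ runs over the scaled variables $2\ell_ia_i/V-1$ and $2c/\overline c-1$. Our results hold for both quadratic ($\nu=1$) and quartic ($\nu=2$) bounds. Denote the constraints by $\mathbf G_i\succeq0$ and their compact feasible set by $\mathcal K$.

We identify a moment vector with a linear functional $L$ on polynomials of degree at most $2r$. It is *feasible* for the relaxation of degree $r$ if $L(1)=1$ and

$$L(q^2)\ge0\quad(\deg q\le r),\qquad L(\mathbf q^\mathrm T\mathbf G_i\mathbf q)\ge0\quad(2\deg\mathbf q+\deg\mathbf G_i\le2r).$$

The relaxation minimizes $L(c)$, and its value is $c^{(r)}$. It is invariant under affine changes of variables and linear changes of displacement coordinates. For $r>n_\mathrm e+1$, the bound constraints bound all moments, so the minimum is attained.

For an optimal $L$, we put

$$\tilde{\mathbf a}=L(\mathbf a)\in\mathcal A,\qquad\delta_r=c^*-c^{(r)}\ge0,\qquad\varepsilon_r=\mathcal C(\tilde{\mathbf a})-c^{(r)}.$$

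Thus $\delta_r$ is the relaxation error and $\varepsilon_r$ is the optimality gap.

Let $\mathcal Q$ be the cone of all finite sums of polynomials $q^2$ and $\mathbf q^\mathrm T\mathbf G_i\mathbf q$. For each fixed $g\in\mathcal Q$, there is an integer $r_g$ such that every feasible $L$ satisfies

$$L(q^2g)\ge0\qquad\text{whenever }\deg q\le r-r_g.\tag{3}$$

The identities $2(1-\xi^2)=(1-\xi^4)+(1-\xi^2)^2$ and $2(1+\xi)=(1+\xi)^2+(1-\xi^2)$ show that $\mathcal Q$ contains $c$, $a_i$, $a_i(V/\ell_i-a_i)$, and a ball constraint. Hence the following theorem applies.

**Theorem 1** (Scherer and Hol, 2006). *Suppose that $\mathcal Q$ contains $R-|\boldsymbol\xi|^2$ for some $R>0$. Then every symmetric polynomial matrix that is positive definite on $\mathcal K$ is a finite sum of matrices $\mathbf H^\mathrm T\mathbf H$ and $\mathbf H^\mathrm T\mathbf G_i\mathbf H$ with polynomial $\mathbf H$.*

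In particular, polynomials positive on $\mathcal K$ lie in $\mathcal Q$, and $\delta_r\downarrow0$. We also record a standard consequence (cf. Schweighofer, 2005).

**Lemma 1.** *If $L_r$ is feasible at degree $r$ and $L_r(c)\to c^*$, then all accumulation points of $L_r(\mathbf a)$ lie in $\operatorname{conv}\mathcal A^*$.*

*Proof.* Let $g(\mathbf a)$ be affine and positive on $\mathcal A^*$. By compactness, $g+\Lambda(c-c^*)$ is positive on $\mathcal K$ for large $\Lambda$. Theorem 1 and (3) give $\liminf g(L_r(\mathbf a))\ge0$. The half-spaces $\{g\ge0\}$ intersect in $\operatorname{conv}\mathcal A^*$. ∎

## 3 Methodology

### 3.1 A four-element frame

We use Euler–Bernoulli elements of unit length and Young modulus. An element of area $a$ has moment of inertia $\kappa a^p/12$ and weight $2a$, applied through consistent nodal loads. We treat two sets of constants together:

$$(p,\kappa,\mu)=\left(3,\tfrac3{16},4\right)\qquad\text{and}\qquad(p,\kappa,\mu)=\left(2,\tfrac32,1\right).$$

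Both satisfy $1+2\mu=p\kappa\mu^2$. The areas are $\mathbf a=(x,y,z,t)$, placed as in Fig. 1.

```
(1)----t----(2)----y----(3)----z----(4)
             |
             x
             |
            (5)
```

**Fig. 1** The ground structure. Gravity acts downwards.

All horizontal displacements are blocked, and so are all rotations except at node 1. The unknowns are the downward deflections $u_1,\dots,u_5$ and the slope $\varphi$ at node 1. We use the coordinates

$$v_0=u_1,\quad v_1=u_5-u_2,\quad v_2=u_3-u_2,\quad v_3=u_4-u_3,\quad v_4=u_2-u_1,\quad\varphi.$$

The matrix $\mathbf K_0$ consists of two springs of stiffness $k>0$, acting on $v_0$ and $v_2$, and one spring of stiffness $V^{-2}$, acting on $v_4$. The fixed downward forces at nodes $1,\dots,5$ are

$$-\tfrac k4,\qquad-\tfrac k2,\qquad\tfrac k2-1-\kappa\mu,\qquad\kappa\mu-1,\qquad0.$$

The work of the self-weight is $x(u_2+u_5)+y(u_2+u_3)+z(u_3+u_4)+t(u_1+u_2+\varphi/6)$.

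Write

$$\zeta=z-1,\qquad h=x+y+\zeta,\qquad A=2(t+h),\qquad B=y+2\zeta.$$

Assembly gives

$$\begin{aligned}\mathbf v^\mathrm T\mathbf K\mathbf v={}&kv_0^2+xv_1^2+(k+\kappa y^p)v_2^2+\kappa z^pv_3^2+V^{-2}v_4^2+\kappa t^p\left(v_4^2-v_4\varphi+\tfrac13\varphi^2\right),\\ \mathbf f^\mathrm T\mathbf v={}&\left(A-\tfrac k4\right)v_0+xv_1+\left(B+\tfrac k2\right)v_2+(\zeta+\kappa\mu)v_3+(t+2h)v_4+\tfrac16t\varphi.\end{aligned}\tag{4}$$

The supremum (1) therefore splits as $\mathcal C=\Phi+\Psi$, where

$$\Phi=\frac{(A-k/4)^2}k+x+\frac{(B+k/2)^2}{k+\kappa y^p}+\psi(z),\qquad\psi(z)=\frac{(z-1+\kappa\mu)^2}{\kappa z^p},\tag{5}$$

and $\Psi\ge0$ is the supremum over $(v_4,\varphi)$. We have $\Psi=4V^2h^2$ for $t=0$. Taking $v_4=0$ and maximizing over $\varphi$ gives

$$\Psi\ge\frac{t^{2-p}}{12\kappa}\qquad\text{for }t>0.\tag{6}$$

We shall use one polynomial trial displacement. Assume $k\le1/100$ and insert

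$$(v_0,\dots,v_4,\varphi)=\left(-\tfrac14+100A,\ 1,\ \tfrac12+100B,\ \mu,\ 0,\ 6\right)$$

into the bracket in (1). With $\lambda=100(2-100k)\in[100,200]$, the result is

$$\begin{aligned}J={}&\kappa\mu^2+\tfrac5{16}k+t+\lambda(A^2+B^2)\\&-\kappa y^p\left(\tfrac12+100B\right)^2-\kappa\mu^2(z^p-1-p\zeta)-12\kappa t^p.\end{aligned}\tag{7}$$

Hence $\mathcal C\ge J$. Testing the matrix in (2) with $(1,\mathbf v)$ also gives $c-J\in\mathcal Q$.

**Proposition 1.** *For all sufficiently small $k$ and all $V\ge1$, the unique minimizer is $\mathbf a^*=(0,0,1,0)$, and $c^*=\kappa\mu^2+5k/16$.*

*Proof.* By (5), $\mathcal C(\mathbf a^*)=\kappa\mu^2+5k/16<4$. Let $\mathbf a\ge\mathbf 0$ satisfy $\mathcal C(\mathbf a)\le\mathcal C(\mathbf a^*)$. We first show that $\mathbf a\to\mathbf a^*$ as $k\to0$, uniformly in $V$. Since

$$A-B=2t+2x+y,\qquad2\zeta=B-y,\tag{8}$$

it suffices to show $A,B\to0$. The first term of (5) gives $A=O(\sqrt k)$, so $x+y+z+t=1+O(\sqrt k)$.

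For $p=3$, the third term gives, for small $k$,

$$|B|\le O(\sqrt k)+\tfrac{\sqrt3}2y^{3/2}\le O(\sqrt k)+0.9\,y.$$

As $y\le|A|+|B|$, we get $B=O(\sqrt k)$. For $p=2$, the function $\psi=(2+1/z)^2/6$ is decreasing, so $\psi(z)\ge\kappa\mu^2-O(\sqrt k)$. The third term of (5) is then $O(\sqrt k)$, and again $B\to0$.

We may thus assume $|B|\le1/200$, $y\le1$, $|\zeta|\le1$ and $t\le1/36$. By (8), $y^2\le2(A^2+B^2)$ and $\zeta^2\le\frac32(A^2+B^2)$. The three subtracted terms in (7) are at most $\frac32y^2$, $12\zeta^2$ and $t/2$. Therefore

$$\mathcal C(\mathbf a)\ge\mathcal C(\mathbf a^*)+t/2+79(A^2+B^2).$$

This forces $A=B=0$, and (8) gives $\mathbf a=\mathbf a^*$. ∎

We now fix such a $k$. Below, $M$ denotes positive constants that depend only on $k$ and $p$, while $M_V$ may also depend on $V$. Their values may change between occurrences. The threshold in "for large $r$" may depend on $V$, but not on $L$.

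If all areas lie in $[V/32,V/4]$, then $\Psi$ and all terms of $\Phi$ except the first are $O(V)$. Hence $\overline c=4V^2/k+O(V)$, whereas $\mathcal C\le V^2/(4k)+O(V)$ on $[V/32,V/16]^4$. From now on, $V\ge8$ is so large that

$$c^*+V\le\overline c\le16V^2/k,\qquad\mathcal B:=[V/32,V/16]^4\times[\overline c/2,\overline c]\subset\mathcal K.\tag{9}$$

All constraints hold strictly in the interior of $\mathcal B$. Finally, we center the variables at the optimum:

$$\gamma=c-c^*,\qquad\mathbf w=(x,y,\zeta,t,\gamma).$$

### 3.2 Bounding the relaxation error from above

We first certify optimality up to a single product of two areas. The coefficient of this product is independent of $V$.

**Proposition 2.** *There are a polynomial $\chi$ and a number $\theta>0$, both depending on $V$, such that*

$$\gamma-\chi^2\left(\tfrac t2+x^2+2\lambda xy\right)-\theta|\mathbf w|^2\in\mathcal Q.\tag{10}$$

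*Moreover, $\chi^2\le1$ on $\mathcal K$, and $1-\chi^2=\omega|\mathbf w|^2$ for a polynomial $\omega$.*

*Proof.* Let $H$ be the quadratic part of $J$ in $\mathbf w$. For $t=0$, put $Z=A+B=2x+3y+4\zeta$. Then

$$A^2+B^2=2xy+2x^2+\tfrac12y^2+\tfrac12Z^2,\qquad\zeta^2\le x^2+y^2+Z^2.$$

Also $H\ge\lambda(A^2+B^2)-y^2-9\zeta^2$ there. Consequently,

$$H-x^2-2\lambda xy\ge40(x^2+y^2+Z^2)\qquad\text{for }t=0.\tag{11}$$

The polynomials $g_1=c-J$ and $g_2=t/2$ belong to $\mathcal Q$, and

$$\gamma=g_1+g_2+t/2+H+O(|\mathbf w|^3).$$

Substitute $g_i=g_i(1-\Lambda g_i)^2+2\Lambda g_i^2-\Lambda^2g_i^3$. The first summands lie in $\mathcal Q$. The others add $2\Lambda[(\gamma-t)^2+t^2/4]$ to the quadratic part. By (11), the form $H-x^2-2\lambda xy$ is positive definite on the kernel $\{t=\gamma=0\}$ of this addition. For large $\Lambda$ we thus obtain

$$\gamma=g_0+\tfrac t2+x^2+2\lambda xy+\mathbf w^\mathrm T\mathbf P(\mathbf w)\mathbf w,\tag{12}$$

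with $g_0\in\mathcal Q$ and a symmetric polynomial matrix $\mathbf P$ such that $\mathbf P(\mathbf 0)\succ0$.

Choose $D>\max_\mathcal K|\mathbf w|^2$ and set $\chi=(1-|\mathbf w|^2/D)^N$. Then $1-\chi^2=\omega|\mathbf w|^2$, where

$$\omega=\frac1D\sum_{j=0}^{2N-1}\left(1-|\mathbf w|^2/D\right)^j\ge\frac1D\quad\text{on }\mathcal K.$$

Multiplying (12) by $\chi^2$ and adding $(1-\chi^2)\gamma$ yields

$$\gamma=\chi^2\left(g_0+\tfrac t2+x^2+2\lambda xy\right)+\mathbf w^\mathrm T\left(\chi^2\mathbf P+\omega\gamma\mathbf I\right)\mathbf w.$$

On a fixed neighborhood of $\mathbf 0$ in $\mathcal K$, the last matrix is positive definite for every $N$, because $\gamma\ge0$. On the rest of $\mathcal K$, Proposition 1 bounds $\gamma$ away from zero, and $\chi^2\mathbf P\to0$ uniformly as $N\to\infty$. For some $N$ and $\theta>0$, the matrix minus $\theta\mathbf I$ is therefore positive definite on $\mathcal K$. Theorem 1 gives (10). ∎

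**Proposition 3.** *For large $r$, every optimal $L$ satisfies*

$$\delta_r+L(t)+L(|\mathbf w|^2)\le M_Vr^{-4}.\tag{13}$$

*If in addition $L(t)=0$, then*

$$\delta_r\le Mr^{-4}.\tag{14}$$

*Proof.* Put $n=\lfloor r/5\rfloor$. Suppose that, for some $Y>0$,

$$L\left(\chi^2q(y)^2\,y(Y-y)\right)\ge0\qquad\text{whenever }\deg q\le2n.\tag{15}$$

With the Chebyshev polynomial $T_{2n}$, define

$$d(y)=\frac Y{8n^2}\left[1-T_{2n}(1-2y/Y)\right].$$

We have $T_{2n}(\xi)\ge1+4n^2(\xi-1)$ on $\mathbb R$. This follows from convexity for $\xi\ge1$, from $|T_{2n}'|\le4n^2$ on $[-1,1]$, and from $T_{2n}\ge1$ for $\xi\le-1$. Thus $y-d(y)$ is nonnegative on $\mathbb R$, and so it is a sum of squares.

On $[0,Y]$ we have $0\le d\le Y/(4n^2)$. By the Markov–Lukács theorem,

$$\frac{Y^2}{16n^4}-d^2=\sigma_0+\sigma_1\,y(Y-y),$$

where $\sigma_0,\sigma_1$ are sums of squares of polynomials in $y$ of degree at most $2n$. Since $2-\chi^2\in\mathcal Q$, condition (15) gives $L(\chi^2d^2)\le Y^2/(8n^4)$.

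Now insert

$$x^2+2\lambda xy=2\lambda x(y-d)+(x+\lambda d)^2-\lambda^2d^2$$

into (10) and apply $L$. Using (3) and $L(\gamma)=-\delta_r$, we find

$$\delta_r+\tfrac12L(\chi^2t)+\theta L(|\mathbf w|^2)\le\frac{\lambda^2Y^2}{8n^4}.\tag{16}$$

All three terms on the left are nonnegative.

Condition (15) always holds with $Y=V$. Moreover, $t=\chi^2t+\omega t|\mathbf w|^2$, and $M_V-\omega t\in\mathcal Q$ by Theorem 1. Hence $L(t)\le L(\chi^2t)+M_VL(|\mathbf w|^2)$, and (13) follows.

Assume next that $L(t)=0$. Then $0\le L(t^2)\le VL(t)=0$, and the Cauchy–Schwarz inequality gives

$$L(tq)=0\qquad\text{whenever }\deg q\le r.\tag{17}$$

Let $\mathcal Q'=\mathcal Q+t\,\mathbb R[\mathbf w]$. Test the matrix in (2) with $(1,\mathbf v)$, where $v_4=2V^2h$ and the other displacements vanish. This shows $c-4V^2h^2\in\mathcal Q'$. With $\rho=2/\sqrt k$, the constraint $c\le\overline c$ and (9) give $\rho^2-h^2\in\mathcal Q'$. For $Y=1+\rho$, the following polynomials then belong to $\mathcal Q'$ in turn:

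$$\rho-h=\frac{\rho^2-h^2+(\rho-h)^2}{2\rho},\qquad Y-y=(\rho-h)+x+z,$$

$$y(Y-y)=\frac{y^2(Y-y)+(Y-y)^2y}Y.$$

Write $y(Y-y)=g+tg'$ with fixed $g\in\mathcal Q$ and $g'\in\mathbb R[\mathbf w]$. In (15), the contribution of $g$ is nonnegative by (3). That of $tg'$ vanishes by (17), because $\deg(\chi^2q^2g')\le4n+M_V\le r$. So (16) holds with $Y=1+2/\sqrt k$, which proves (14). ∎

### 3.3 Bounding the relaxation error from below

We need a weighted inequality of Markov type.

**Lemma 2.** *Let $\mathbf g$ be a vector of univariate polynomials of degree at most $n$, where $n\ge1$. If $|\mathbf g(\tau)|^2\le\tau+n^{-2}$ on $[0,1]$, then $|\mathbf g'(\tau)|\le96n$ for $|\tau|\le1/(32n^2)$.*

*Proof.* Put $\tau(\xi)=-(1-\xi)^2/(4\xi)$. On the unit circle, $\tau=|1-\xi|^2/4\in[0,1]$ and $\tau+n^{-2}\le|1+n^{-1}-\xi|^2$. The function

$$\frac{\xi^n\,\mathbf g(\tau(\xi))}{1+n^{-1}-\xi}$$

is holomorphic near the closed unit disc, so its norm is at most one there. Every complex $\tau$ with $|\tau|\le1/(16n^2)$ has a preimage $\xi$ in this disc. It satisfies $|1-\xi|\le1/(2n)$, hence $|\xi|^n\ge1/2$ and $|\mathbf g(\tau)|\le3/n$. Cauchy's estimate completes the proof. ∎

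**Proposition 4.** *For large $r$, we have $\delta_r\ge M^{-1}(\log V)^4r^{-4}$.*

*Proof.* The uniform probability measure on $\mathcal B$ is strictly feasible for the relaxation, and $c^{(r)}\ge0$. Semidefinite duality therefore represents $\gamma+\delta_r$ as an element of $\mathcal Q$ with all terms of degree at most $2r$.

Write the term that belongs to the bound constraint on $y$ as $g(y)|\mathbf q(\mathbf w)|^2$, where $\mathbf q$ is a polynomial vector of degree at most $r$. After a positive rescaling, $g(y)/y$ equals

$$1-y/V\qquad\text{or}\qquad1-3y/V+4y^2/V^2-2y^3/V^3.$$

In both cases, $g(y)/y\in[\frac12,2]$ for $|y|\le V/8$. At every point that satisfies all the *other* constraints,

$$g(y)\,|\mathbf q(\mathbf w)|^2\le\gamma+\delta_r.\tag{18}$$

*Step 1: the distant designs lower the effective degree.* On $\mathcal B$, (18) gives $|\mathbf q|^2\le64\overline c/V$. By Bernstein's growth inequality, a polynomial of degree at most $r$ bounded by one on $[-1,1]$ is bounded by $(2|\xi|+1)^r$ at $\xi\in\mathbb C$. Map $\mathcal B$ affinely onto $[-1,1]^5$. By (9), the complex polydisc $|\mathbf w|_\infty\le V$ goes into the polydisc of radius $131$. Applying the inequality in each variable, to the inner product of $\mathbf q$ with any unit vector, gives

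$$|\mathbf q(\mathbf w)|\le M_V\beta^r\qquad\text{for }|\mathbf w|_\infty\le V,\qquad\beta=263^5.$$

By Cauchy's estimate, the homogeneous part of $\mathbf q$ of degree $j$ has norm at most $M_V\beta^rV^{-j}$ for $|\mathbf w|_\infty\le1$. Let $\mathbf q_m$ be the truncation of $\mathbf q$ to degree

$$m=\left\lceil r\,\frac{\log(2\beta)}{\log V}\right\rceil.$$

Summing the tail, we obtain

$$|\mathbf q-\mathbf q_m|\le M_V2^{-r}\qquad\text{for }|\mathbf w|_\infty\le1.\tag{19}$$

*Step 2: a surface through the optimum.* The expansions of $\psi$ at $z=1$ are

$$\psi=3-\zeta-\tfrac23\zeta^2+O(\zeta^3)\quad(p=3),\qquad\psi=\tfrac32-\zeta+\tfrac76\zeta^2+O(\zeta^3)\quad(p=2).$$

On the plane $t=h=0$, formula (5) thus gives $\Phi=c^*+F(x,y)+O(|x|^3+|y|^3)$, where

$$F=\frac{(2x+y)^2}k+\begin{cases}-\frac23(x+y)^2,&p=3,\\[2pt]\frac76(x+y)^2-\frac38y^2,&p=2.\end{cases}$$

Put $\hat F=F+(x^2+y^2)/30$. In both cases,

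$$\hat F(s,-2s)\le-s^2/6.\tag{20}$$

Define the quadratic map $\mathbf w(x,y)=(x,y,-x-y,0,\hat F(x,y))$. Choose $\eta\in(0,\frac14]$, independent of $V$, such that on $[0,\eta]\times[-\eta,\eta]$

$$k+\kappa y^p>0,\qquad\Phi\le c^*+\hat F,\qquad|\mathbf w(x,y)|_\infty\le1.$$

On this rectangle, the stiffness matrix in (4) is diagonal and positive semidefinite, and the supremum (1) equals $\Phi\le c$. So the matrix inequality holds even for $y<0$. The scalar constraints other than the bound on $y$ hold as well. Hence (18) is valid on the whole rectangle.

*Step 3: extrapolation to a negative area.* The vector $\boldsymbol\pi(x,y)=\mathbf q_m(\mathbf w(x,y))$ has degree at most $n=2m$. Let $0<\alpha\le\eta/192$, and put

$$s=\alpha/n^2,\qquad s_0=\alpha^2/n^2.$$

For large $r$, the error in (19) is below $\sqrt{s_0}=\alpha/n$. Suppose that $\delta_r\le s_0^2$. Then (18) gives

$$|\boldsymbol\pi(x,y)|\le M\sqrt y\qquad\text{for }0\le x\le y,\quad s_0\le y\le\eta.\tag{21}$$

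Here and below, $M$ is also independent of $\alpha$.

Consider the two lines

$$\tau\mapsto(s,\ s+\eta\tau/2),\qquad\tau\mapsto(s_0+\eta\tau/2,\ s_0+\eta\tau/2).$$

For $\tau\in[0,1]$, both lie in the region of (21) and have $y\le\tau+n^{-2}$. By Lemma 2, the derivative of $\boldsymbol\pi$ along either line is at most $Mn$ for $|\tau|\le1/(32n^2)$. The first line joins $(s,-2s)$ to $(s,s)$, and the second joins $(s,s)$ to $(s_0,s_0)$. Both segments have $|\tau|\le6s/\eta\le1/(32n^2)$. Therefore

$$|\mathbf q(\mathbf w(s,-2s))|\le\alpha/n+|\boldsymbol\pi(s_0,s_0)|+Mns\le M\alpha/n.\tag{22}$$

On the other hand, $g(-2s)\ge-4s$. Inequalities (18) and (20) then imply

$$|\mathbf q(\mathbf w(s,-2s))|^2\ge\frac{s^2/6-s_0^2}{4s}\ge\frac\alpha{48n^2}.$$

This contradicts (22) once $\alpha$ is small enough, depending only on $k$ and $p$. For this $\alpha$ we conclude that $\delta_r>\alpha^4n^{-4}$. Finally, $n\le4r\log(2\beta)/\log V$ for large $r$. ∎

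### 3.4 Failure of the zero optimality gap

We now compare the two estimates.

**Theorem 2.** *Consider the frame of Section 3.1 with $p\in\{2,3\}$. Fix $k$ sufficiently small, and then $V$ sufficiently large. The problem has the unique global minimizer $\mathbf a^*=(0,0,1,0)$, and there are $\Gamma>0$ and $r_0$ with the following properties.*

1. *No relaxation is exact, and $\Gamma^{-1}r^{-4}\le c^*-c^{(r)}\le\Gamma r^{-4}$ for $r\ge r_0$.*
2. *For $r\ge r_0$, every optimal solution of the relaxation satisfies*
$$|\tilde{\mathbf a}-\mathbf a^*|\le\Gamma r^{-2},\qquad0<\tilde a_4\le\Gamma r^{-4}.$$
3. *For every choice of optimal solutions,*
$$\varepsilon_r\ge\Gamma^{-1}r^4\quad(p=3,\ r\ge r_0),\qquad\liminf_{r\to\infty}\varepsilon_r\ge\tfrac1{18}\quad(p=2).$$

*Proof.* Uniqueness is Proposition 1. Part 1 follows from (13), Proposition 4, and the monotonicity of $\delta_r$.

The constants in (14) and in Proposition 4 do not depend on $V$. Choose $V$ so large that the two estimates are incompatible. Then, for large $r$, no optimal $L$ has $L(t)=0$, so $\tilde a_4=L(t)>0$. The rest of part 2 follows from (13) and $|L(\mathbf w)|^2\le L(|\mathbf w|^2)$.

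For $p=3$, inequality (6) gives $\varepsilon_r\ge4/(9\tilde a_4)-c^*$. For $p=2$, it gives $\varepsilon_r\ge\Phi(\tilde{\mathbf a})-c^*+1/18$, and $\Phi$ is continuous at $\mathbf a^*$ with value $c^*$. Part 3 follows after enlarging $\Gamma$ and $r_0$. ∎

*Remark 1.* The relaxation degree enters the proofs only through (3), the moment matrix, and the bound $\deg\mathbf q\le r$. The conclusions therefore persist if all localizing matrices are truncated at a common order, as happens when the constraints are merged into one block-diagonal matrix.

### 3.5 Recovering convergent upper bounds

We return to the general problem of Section 2. Deleting thin elements is a customary remedy in topology optimization. Under self-weight, however, deletion also changes the load, and may leave an unbalanced mechanism. We therefore follow it by a projection.

All coefficients of $\mathbf K$ are positive semidefinite. Hence the range of $\mathbf K(\mathbf a)$, for $\mathbf a\ge\mathbf 0$, depends only on the support $S$ of $\mathbf a$. Denote it by $\mathcal R_S$, and define the polytope

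$$\mathcal P_S=\{\mathbf a\in\mathcal A:\ a_i=0\text{ for }i\notin S,\ \ \mathbf f(\mathbf a)\in\mathcal R_S\}.$$

Given $\tilde{\mathbf a}\in\mathcal A$, let $S_j$ index its $j$ largest entries, for $j=0,\dots,n_\mathrm e$, with ties broken arbitrarily. Take the Euclidean projection of $\tilde{\mathbf a}$ onto each nonempty $\mathcal P_{S_j}$. The *corrected design* $\hat{\mathbf a}$ is a projection of least compliance.

This needs no threshold parameter. It costs at most $n_\mathrm e+1$ convex quadratic programs and structural analyses. The last candidate is $\tilde{\mathbf a}$ itself, so the correction never worsens the upper bound.

**Proposition 5.** *Let $\mathbf a^\circ\in\mathcal A$ have finite compliance. There is $\Lambda>0$ such that, for all $\tilde{\mathbf a}\in\mathcal A$ near $\mathbf a^\circ$,*

$$\mathcal C(\hat{\mathbf a})\le\mathcal C(\mathbf a^\circ)+\Lambda|\tilde{\mathbf a}-\mathbf a^\circ|.$$

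*Proof.* Let $S$ be the support of $\mathbf a^\circ$. For $\tilde{\mathbf a}$ near $\mathbf a^\circ$, we have $S_{|S|}=S$. Since $\mathbf a^\circ\in\mathcal P_S$, the projection $\mathbf a'$ onto $\mathcal P_S$ satisfies $|\mathbf a'-\mathbf a^\circ|\le|\tilde{\mathbf a}-\mathbf a^\circ|$. Points of $\mathcal P_S$ near $\mathbf a^\circ$ have support $S$. If the columns of $\mathbf U$ form an orthonormal basis of $\mathcal R_S$, their compliance is

$$\mathbf f(\mathbf a)^\mathrm T\mathbf U\left(\mathbf U^\mathrm T\mathbf K(\mathbf a)\mathbf U\right)^{-1}\mathbf U^\mathrm T\mathbf f(\mathbf a).$$

This expression is smooth near $\mathbf a^\circ$, and $\mathcal C(\hat{\mathbf a})\le\mathcal C(\mathbf a')$. ∎

**Theorem 3.** *Suppose that $\mathcal A^*$ is convex, for instance a single point. Let $L_r$ be feasible at degree $r$ with $L_r(c)\to c^*$, and let $\hat{\mathbf a}_r$ be the correction of $L_r(\mathbf a)$. Then*

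$$\mathcal C(\hat{\mathbf a}_r)-c^{(r)}\to0.$$

*Proof.* By Lemma 1, every subsequence of $L_r(\mathbf a)$ has a further subsequence converging to a point of $\mathcal A^*$. Along it, Proposition 5 gives $\mathcal C(\hat{\mathbf a}_r)\to c^*$. So the whole sequence of compliances converges to $c^*$, as does $c^{(r)}$. ∎

*Remark 2.* For several load cases, one imposes the range condition in $\mathcal P_S$ for each of them. The proofs are unchanged.

## 4 Sample problems

### 4.1 The four-element frame after correction

In the setting of Theorem 2, the largest entry of $\tilde{\mathbf a}$ is $\tilde a_3$ for large $r$. By (4), the polytope $\mathcal P_{\{3\}}$ is the whole segment $\{(0,0,z,0):0\le z\le V\}$. One candidate is therefore $(0,0,\tilde a_3,0)$. The compliance on this segment is smooth near its interior minimizer $z=1$, so

$$\Gamma^{-1}r^{-4}\le\mathcal C(\hat{\mathbf a})-c^{(r)}\le\delta_r+M_V(\tilde a_3-1)^2\le M_Vr^{-4}.$$

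For $p=3$, the correction thus turns a gap of order at least $r^4$ into one of order $r^{-4}$. No other correction can improve this order, because every feasible design leaves a gap of at least $\delta_r$.

### 4.2 Frames under fixed loads

Suppose that $\mathbf f$ is constant and the minimizer $\mathbf a^*$ is unique. For any $\vartheta\in(0,1)$, Lemma 1 gives $\tilde{\mathbf a}\ge\vartheta\mathbf a^*$ for large $r$. Then $\mathbf K(\tilde{\mathbf a})\succeq\vartheta^3\mathbf K(\mathbf a^*)$, and (1) yields $\mathcal C(\tilde{\mathbf a})\le\vartheta^{-3}c^*$. The zero-gap statement of Tyburec et al. (2020) is therefore correct for fixed loads, and a design-dependent load is essential in Theorem 2.

### 4.3 Inexactly solved relaxations

If the relaxations are solved only approximately, divergence needs no tuning of the loads. Consider any frame with the cubic section law and a minimizer $\mathbf a^*$. Suppose that a displacement $\mathbf v$ stretches no element, satisfies $\mathbf K(\mathbf a^*)\mathbf v=\mathbf 0$, and has $\mathbf f(\mathbf a^\mathrm u)^\mathrm T\mathbf v\ne0$. An example is the rotation of a node absent from the optimal structure, if the self-weight moments of the uniform design do not cancel there.

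The measure with mass $1-\tau$ at $(\mathbf a^*,c^*)$ and mass $\tau\in(0,1)$ at $(\mathbf a^\mathrm u,\overline c)$ is feasible at every degree. It is optimal up to $\delta_r+\tau(\overline c-c^*)$. Its mean $\tilde{\mathbf a}$ satisfies

$$\mathcal C(\tilde{\mathbf a})\ge\frac{(\mathbf f(\tilde{\mathbf a})^\mathrm T\mathbf v)^2}{\mathbf v^\mathrm T\mathbf K(\tilde{\mathbf a})\mathbf v}=\frac1\tau\,\frac{(\mathbf f(\mathbf a^\mathrm u)^\mathrm T\mathbf v)^2}{\mathbf v^\mathrm T\mathbf K(\mathbf a^\mathrm u)\mathbf v}.$$

Thus increasingly accurate solutions can give arbitrarily poor upper bounds, even when the relaxation is exact. Theorem 3 also covers such solutions when $\mathcal A^*$ is convex.

## 5 Conclusions

Under self-weight, a unique minimizer guarantees neither finite termination of the hierarchy nor a vanishing optimality gap. In our example with the cubic section law, the lower bounds and the recovered designs both converge, while the compliances of those designs tend to infinity for every choice of optimal moments. The bounds of Tyburec et al. (2020) remain valid, and a small gap still certifies near-optimality. Deleting thin elements and projecting onto balanced designs restores a vanishing gap for convex sets of minimizers.

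The example uses fixed springs, tuned loads and a volume bound that we have not made explicit. We do not claim that the divergence for exact solutions survives perturbation of the data. We have also bounded its rate only from below. Determining that rate, and finding an example with $\mathbf K_0=\mathbf 0$, remain open.

## References

Baldi L, Kočvara M (2026) Conjectures in real algebra and polynomial optimization through high precision semidefinite programming. arXiv:2612.07255

Baldi L, Slot L (2024) Degree bounds for Putinar's Positivstellensatz on the hypercube. SIAM J Appl Algebra Geom 8:1–25

Blomenhofer AT, Gribling S, Henrion D, Korda M, Kumar P, Magron V, Slot L, Vargas LF, Vera J (2026) Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638

Bruyneel M, Duysinx P (2005) Note on topology optimization of continuum structures including self-weight. Struct Multidisc Optim 29:245–256

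Dorn WS, Gomory RE, Greenberg HJ (1964) Automatic design of optimal structures. J Mécanique 3:25–52

Handa M, Tyburec M, Kočvara M (2025) Term-sparse polynomial optimization for the design of frame structures. arXiv:2503.20915

Henrion D, Lasserre JB (2006) Convergent relaxations of polynomial matrix inequalities and static output feedback. IEEE Trans Autom Control 51:192–202

Huang L, Nie J (2024) Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241

Lasserre JB (2001) Global optimization with polynomials and the problem of moments. SIAM J Optim 11:796–817

Marshall M (2006) Representations of non-negative polynomials having finitely many zeros. Ann Fac Sci Toulouse Math 15:599–609

Scheiderer C (2005) Distinguished representations of non-negative polynomials. J Algebra 289:558–573

Scherer CW, Hol CWJ (2006) Matrix sum-of-squares relaxations for robust semi-definite programs. Math Program 107:189–211

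Schweighofer M (2005) Optimization of polynomials on compact semialgebraic sets. SIAM J Optim 15:805–825

Stengle G (1996) Complexity estimates for the Schmüdgen Positivstellensatz. J Complexity 12:167–174

Tyburec M, Kočvara M, Kružík M (2022) Global weight optimization of frame structures with polynomial programming. arXiv:2211.14066

Tyburec M, Zeman J, Kružík M, Henrion D (2020) Global optimality in minimum compliance topology optimization of frames and shells by moment-sum-of-squares hierarchy. arXiv:2009.12560

Zhao Y, Gan T (2026) Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976
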